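# A short convergence proof for a memory gradient method without line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory gradient methods combine the current gradient with several earlier search directions. Narushima (2006) proved global convergence of the memory gradient method of Narushima and Yabe (2006) with the explicit step size of Sun and Zhang (2001). His theorem assumes that the objective function is bounded below, that its gradient is Lipschitz continuous on a convex set containing the iterates, and that the step size parameter is small enough. In this paper, we give a short, self-contained proof of that theorem. The key observation is that the parameter condition places each search direction at least as close to the line spanned by the gradient as to the hyperplane orthogonal to it. The descent property and the angle bound then follow together. Under the same assumptions, and for a step size parameter in an interval twice as long, the proof shows that the gradient norms are square summable.

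*AMS Mathematics Subject Classification.* 90C06, 90C30, 65K05.

*Key words and phrases.* Unconstrained optimization, memory gradient method, explicit step size, angle condition, global convergence.

## §1. Introduction

This paper concerns the problem

$$\text{minimize}\qquad f(x), \tag{1.1}$$

for a differentiable function $f:\mathbf R^n\to\mathbf R$ with gradient $g$. The methods we study produce points

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

from search directions $d_k$ and step sizes $\alpha_k$. Throughout, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

A conjugate gradient method builds $d_k$ from $g_k$ and $d_{k-1}$. Memory gradient methods, which go back to Miele and Cantrell [8] and Cragg and Levy [3], may use several earlier directions. Narushima and Yabe [10] found coefficients that always give a descent direction, and they proved global convergence under the Wolfe conditions.

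To avoid the cost of a line search, Sun and Zhang [11] computed $\alpha_k$ from an explicit formula. Narushima [9] combined this formula with the directions of [10]. His main result [9, Theorem 3.2] states that, under Assumption 2.2 below and for a small enough step size parameter, the method either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

That proof quotes a descent theorem from [10] and a summability lemma from [11]. It estimates $\|d_k\|^2/(g_k^Td_k)^2$ by squaring the recursion for $d_k$ and completing a square, in the manner of Dai and Yuan [4], and it ends with an argument by contradiction. The later analyses known to us also prove descent separately and then square the recursion. These are due to Chen, Yang and Zhao [2], for multiobjective problems, and to Du and Song [6], for tensor eigenvalue problems.

In the present paper, we replace the whole analysis of the direction, including the descent theorem, by the chain

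$$\|d_k\|\sin\theta_k\ \le\ \|d_k+\gamma_kg_k\|\ \le\ \|d_k\|\cos\theta_k. \tag{1.3}$$

Here $\theta_k$ is the angle between $d_k$ and $-g_k$, and $\gamma_k$ is the sizing parameter of the method. The left inequality holds for every nonzero vector $d_k$. The right one comes from the parameter condition and the triangle inequality. Together they give $\theta_k\le\pi/4$, and a telescoping sum finishes the proof.

Section 2 estimates the decrease of $f$ in one step. Section 3 proves (1.3) and the convergence theorem. No result from the references is used in these two sections. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## §2. General iteration with an explicit step size

We begin with the step size, leaving the direction arbitrary. Fix $\delta>0$ and symmetric matrices $Q_k$ such that

$$\nu_{\min}\|v\|^2\le v^TQ_kv\le\nu_{\max}\|v\|^2\qquad(v\in\mathbf R^n,\ k\ge0) \tag{2.1}$$

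with constants $0<\nu_{\min}\le\nu_{\max}$. The step size of Sun and Zhang is

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k}. \tag{2.2}$$

**Algorithm 2.1.**

Step 0. *Choose $x_0\in\mathbf R^n$ and put $k=0$.*

Step 1. *Stop if $g_k=0$. Otherwise choose a direction $d_k\ne0$.*

Step 2. *Obtain $x_{k+1}$ from* (1.2) *and* (2.2), *increase $k$ by one, and return to Step* 1.

An additional stopping test would only truncate the sequence. Our assumptions are those of [9].

**Assumption 2.2.**

(A1) *We have $f_{\inf}:=\inf_{\mathbf R^n}f>-\infty$, and $f$ is of class $C^1$ on a convex neighborhood $\mathcal N$ of $\{x: f(x)\le f(x_0)\}$.*

(A2) *Every iterate $x_k$ lies in $\mathcal N$.*

(A3) *For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in\mathcal N$.*

Define $\theta_k\in[0,\pi]$ by $-g_k^Td_k=\|g_k\|\|d_k\|\cos\theta_k$. The next lemma is a one-step form of [11, Lemma 4]. Its proof is the standard quadratic upper bound for a function with Lipschitz gradient (see, for example, [1]).

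**Lemma 2.3.** *Let Assumption* 2.2 *hold and let $0<\delta<2\nu_{\min}/L$. Then every step of Algorithm* 2.1 *satisfies*

$$f(x_k)-f(x_{k+1})\ge c\,\|g_k\|^2\cos^2\theta_k,\qquad\text{where}\quad c=\frac{\delta}{\nu_{\max}}\Bigl(1-\frac{L\delta}{2\nu_{\min}}\Bigr)>0. \tag{2.3}$$

*Proof.* Put $s=x_{k+1}-x_k$ and $t=\delta\|d_k\|^2/d_k^TQ_kd_k$. By (2.2), $s=t\|g_k\|\cos\theta_k\cdot d_k/\|d_k\|$. The segment from $x_k$ to $x_{k+1}$ lies in $\mathcal N$, so (A3) gives

$$f(x_{k+1})-f(x_k)=\int_0^1g(x_k+\tau s)^Ts\,d\tau\le g_k^Ts+\frac L2\|s\|^2=-t\Bigl(1-\frac{Lt}2\Bigr)\|g_k\|^2\cos^2\theta_k.$$

By (2.1), $\delta/\nu_{\max}\le t\le\delta/\nu_{\min}$, and hence $t(1-Lt/2)\ge c$. □

## §3. Global convergence of the memory gradient method

We now specify the direction. Fix an integer $m\ge1$ and write $m_k=\min\{k,m\}$. For arbitrary numbers $\gamma_k>0$, set $d_0=-\gamma_0g_0$ and

$$d_k=-\gamma_kg_k+\frac1{m_k}\sum_{i=1}^{m_k}\beta_{ki}d_{k-i}\qquad(k\ge1). \tag{3.1}$$

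The coefficients are

$$\beta_{ki}=\begin{cases}\|g_k\|^2/\psi_{ki}&\text{if }\psi_{ki}\ne0,\\ 0&\text{if }\psi_{ki}=0,\end{cases} \tag{3.2}$$

where the $\psi_{ki}$ are any numbers with

$$g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|\le\gamma_k\psi_{ki}\qquad(i=1,\dots,m_k). \tag{3.3}$$

This includes the method of [9], which requires in addition that (3.3) be strict for $i=1$ and that $\gamma_k$ stay between two positive constants.

**Lemma 3.1.** *If $g_k\ne0$, then the direction given by* (3.1)–(3.3) *satisfies $d_k\neq0$ and $\theta_k\le\pi/4$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, put $u=d_k+\gamma_kg_k$, which is the last term of (3.1). The left side of (3.3) is nonnegative by the Cauchy–Schwarz inequality, so $\beta_{ki}\ge0$. Also $\beta_{ki}\psi_{ki}\le\|g_k\|^2$ by (3.2). The triangle inequality and (3.3) therefore give

$$g_k^Tu+\|g_k\|\|u\|\le\frac1{m_k}\sum_{i=1}^{m_k}\beta_{ki}\bigl(g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|\bigr)\le\gamma_k\|g_k\|^2.$$

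Since $g_k^Tu=g_k^Td_k+\gamma_k\|g_k\|^2$, this says that

$$\|g_k\|\,\|d_k+\gamma_kg_k\|\le-g_k^Td_k. \tag{3.4}$$

The zero vector does not satisfy (3.4), so $d_k\ne0$. The distance from $d_k$ to the line $\mathbf Rg_k$ is $\|d_k\|\sin\theta_k$, and the point $-\gamma_kg_k$ lies on that line. Together with (3.4), this yields

$$\|d_k\|\sin\theta_k\le\|d_k+\gamma_kg_k\|\le\|d_k\|\cos\theta_k.$$

As $\theta_k\in[0,\pi]$, it follows that $\theta_k\le\pi/4$. □

In particular, Algorithm 2.1 is well defined with these directions. The two lemmas now give the main theorem.

**Theorem 3.2.** *Run Algorithm* 2.1 *with the directions* (3.1)–(3.3). *Let Assumption* 2.2 *hold and let $0<\delta<2\nu_{\min}/L$. Then either $g_k=0$ for some $k$, or*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac2c\bigl(f(x_0)-f_{\inf}\bigr),$$

*with $c$ as in* (2.3). *In the latter case, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $g_k\ne0$ for all $k$. Lemma 3.1 gives $\cos^2\theta_k\ge1/2$. By Lemma 2.3, for every $K\ge1$,

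$$\frac c2\sum_{k=0}^{K-1}\|g_k\|^2\le f(x_0)-f(x_K)\le f(x_0)-f_{\inf}.$$

Let $K\to\infty$. □

Theorem 3.2 contains [9, Theorem 3.2]. That theorem assumes $0<\delta<\nu_{\min}/L$ and the two extra restrictions mentioned after (3.3), and its conclusion is $\liminf_{k\to\infty}\|g_k\|=0$.

## §4. Comparison with earlier proofs

This section records what the proof owes to earlier work and what it removes. Nothing here is needed for Theorem 3.2.

**What is taken from earlier work.** The bound $\cos\theta_k\ge1/\sqrt2$ is obtained in [9], and weighting (3.3) by $\beta_{ki}$ and summing is the idea behind inequality (3.5) of that paper. Square summability of the gradients is not stated there, but for $\delta<\nu_{\min}/L$ it can be read off from the estimates. Passing between a distance bound and a bound on $\sin\theta_k$ is familiar from the study of inexact gradient directions; see, for example, [5]. Labat and Idier [7] had already enlarged the admissible range of the Sun–Zhang step size for conjugate gradient methods.

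**What is removed.** Three parts of the proof in [9] are no longer needed.

1. *The descent theorem.* The proof in [9] divides by $g_k^Td_k$ and replaces $|g_k^Td_k|$ by $-g_k^Td_k$. It therefore first needs $g_k^Td_k<0$, which it takes from [10, Theorem 2.1]. A written-out proof of that result, which treats $i=1$ and $i\ge2$ separately, is in [6, Theorem 3.1]. Inequality (3.4) is derived without knowing the sign of $g_k^Td_k$, so descent becomes a consequence. This is also why no strict inequality is needed in (3.3).

2. *The estimate of $\|d_k\|^2/(g_k^Td_k)^2$.* Once denominators are cleared, the expansion and completed square in [9, (3.4)] amount to $\|d_k\|^2\sin^2\theta_k\le\|d_k+\gamma_kg_k\|^2$. This says only that the perpendicular is the shortest path from a point to a line, so the computation can be dropped.

3. *The argument by contradiction.* The angle bound holds at every step, so the decreases of $f$ can be summed directly. The subsequence criterion [9, Theorem 2.4] is not needed.

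**Sufficient descent.** The Cauchy–Schwarz inequality and (3.4) give $g_k^T(d_k+\gamma_kg_k)\le-g_k^Td_k$, that is,

$$g_k^Td_k\le-\frac{\gamma_k}2\|g_k\|^2.$$

This known estimate is proved in [6, Theorem 3.2], and in multiobjective form in [2, Lemma 3.2], by splitting the indices according to the sign of $g_k^Td_{k-i}$.

**The range of $\delta$.** The bound $2\nu_{\min}/L$ in Theorem 3.2 cannot be increased in general. Take $n=1$, $f(x)=Lx^2/2$, $Q_k=\nu_{\min}$ and $x_0\ne0$. For any $d_k\neq0$, formula (2.2) gives $x_{k+1}=(1-\delta L/\nu_{\min})x_k$. If $\delta\ge2\nu_{\min}/L$, then $|g_k|\ge|g_0|>0$ for all $k$.

## §5. Conclusion

We have derived Narushima's convergence theorem from two elementary facts. The parameter condition keeps each direction within an angle $\pi/4$ of the negative gradient. Under Assumption 2.2 and for $0<\delta<2\nu_{\min}/L$, the explicit step along such a direction lowers $f$ by at least a fixed multiple of $\|g_k\|^2$. The first fact does not involve the step size, so it is also available when the same directions are used with a line search.
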